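Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A short proof of the convergence estimates for pricing methods in a computer network

**Abstract.** We consider the allocation of link capacities among the users of a network by adjusting link prices. Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk proved that the stochastic projected subgradient method, applied to the dual problem, yields a nearly optimal and nearly feasible allocation with high probability. We give a short self-contained proof of this theorem that needs no bound on the trajectory of the prices. The sampling noise involves only the users who transmit, and the Lipschitz constant of the utility bounds the prices those users pay. The theorem then follows from one telescoping sum and a standard martingale inequality. The proof also removes a logarithmic factor from the iteration count. Their estimate for the fast gradient method is obtained by the same scheme.

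**Keywords:** network utility maximization, primal recovery, stochastic projected subgradient method, high-probability estimates, fast gradient method.

## 1. Introduction

### 1.1. Motivation

The users of a communication network compete for links of limited capacity. In the model of [1], the network seeks the transmission rates of largest total utility and steers the users towards them by pricing the links. A gradient step for the prices requires the total traffic on each link, which may be unavailable. Rokhlin [2] proposed to estimate it from the response of one random user.

Several pricing methods are analysed in [3]. The main theorem on the stochastic method [3, Theorem 2] assumes concave Lipschitz utilities. It states that, with probability $1-4\delta$, the averaged sampled responses have utility loss at most $\varepsilon$ and constraint violation at most $\varepsilon/R$ after

$$
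N=O\left(\left\lceil \frac{A^2}{\varepsilon^2}\ln\frac{MR}{\varepsilon\delta}\right\rceil\right) \tag{1}
$$

iterations. Here $R$ bounds the optimal prices, $M$ bounds the stochastic subgradients, and $A$ is recalled in Section 4.

Estimates of this kind in expectation have a simple proof, due to Neely [4]. A high-probability estimate must also control the martingale $\sum_t\langle\lambda^t,\eta^t\rangle$, where $\eta^t$ is the subgradient noise and the prices $\lambda^t$ range over an unbounded set. In [3], as in [5], the prices are first bounded crudely, and the bound is then improved by a concentration inequality with random variance and a nonlinear recursion. Related problems have been treated by stopping the process and bounding the tails of the prices [6], by a recursion for weighted exponential moments [7], and by peeling [8]. For a single constraint, [6] also uses a deterministic truncation of the price.

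We show that the theorem of [3] needs none of these devices. Written in terms of users instead of links, the same martingale has coefficients of norm at most the Lipschitz constant of the total utility, whatever the link prices are (Proposition 3). The argument for expectations can then be run on each trajectory. It gives $N=O(A^2/\varepsilon^2)$ for the same method and step size.

The underlying fact, that an overcharged user sends nothing, is well known. It is used in [2, Lemma 1] to place the optimal prices in a cube, and in flow control to bound queues [9]. Bounding the prices link by link in this way costs the square root of the number of links. Our contribution is to apply the fact directly to the noise term.

The other ingredients are borrowed, and we prove them for completeness. Reading the constraint violation off the last price vector follows [4]. The closing quadratic inequality appears in [4, 10]. The martingale inequality is of the type given in [11, 12], and its proof is Pinelis's argument [11]. Our treatment of the fast gradient method condenses the arguments of Nesterov [13] and of Necoara and Nedelcu [10].

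### 1.2. Contents

Section 2 states the problem and three elementary propositions. Section 3 proves the estimate for the fast gradient method [3, Theorem 1]. Section 4 proves the main theorem and is independent of Section 3. Its whole proof consists of Propositions 1 and 3, Lemmas 2 and 3, and the lines following Theorem 2. The lemmas are proved in the Appendix.

## 2. Problem statement

All norms are Euclidean. Vector inequalities and the positive part $[\cdot]_+$ are understood componentwise.

A network with $m$ links and $n$ users is described by a routing matrix $C\in\{0,1\}^{m\times n}$ with columns $C_k$ and a vector $b\in\mathbb R^m$ of positive capacities. User $k$ has a concave utility $u_k$ on $\mathbb R_+$. The primal problem is

$$
U^*=\max\Big\{U(x)=\sum_{k=1}^n u_k(x_k):\ x\ge0,\ Cx\le b\Big\}.
$$

We measure the constraint violation by $r(x)=\|[Cx-b]_+\|$. For prices $\lambda\in\mathbb R^m_+$, the dual function is

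$$
\varphi(\lambda)=\max_{x\ge0}\big\{U(x)+\langle\lambda,b-Cx\rangle\big\}.
$$

As in [3], this maximum is assumed to be attained. We fix a maximizer $x(\lambda)$, whose components are the users' responses. Weak duality reads

$$
U^*\le\varphi(\lambda)=U(x(\lambda))+\langle\lambda,b-Cx(\lambda)\rangle. \tag{2}
$$

Also as in [3], there is $\lambda^*\ge0$ with $\varphi(\lambda^*)=U^*$ and $\|\lambda^*\|\le R$, where $R>0$.

For both methods we shall bound the utility loss plus a quadratic penalty. This is enough for the following reason.

**Proposition 1** (cf. [4, 10]). *Let $x\ge0$, $T>0$ and $U^*-U(x)+\frac T2r(x)^2\le\Delta$. Then*

$$
U^*-U(x)\le\Delta,\qquad R\,r(x)\le\Delta+\frac{2R^2}{T}.
$$

**Proof.** The first inequality is immediate. Since $U^*=\varphi(\lambda^*)$, we have

$$
U^*-U(x)\ge\langle\lambda^*,b-Cx\rangle\ge-R\,r(x).
$$

Adding $\frac T2r(x)^2\ge2R\,r(x)-2R^2/T$ gives the second. ∎

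### 2.1. Strongly concave utility functions

**Proposition 2** (cf. [13]). *Let every $u_k$ be $\mu$-strongly concave, and put $L=nm^2/\mu$. Then for all $\lambda,\nu\ge0$,*

$$
\varphi(\nu)\le U(x(\lambda))+\langle\nu,b-Cx(\lambda)\rangle+\frac L2\|\nu-\lambda\|^2. \tag{3}
$$

**Proof.** Write $x=x(\lambda)$. By optimality and strong concavity, every $x'\ge0$ satisfies $U(x')\le U(x)+\langle\lambda,C(x'-x)\rangle-\frac\mu2\|x'-x\|^2$. Hence

$$
U(x')+\langle\nu,b-Cx'\rangle\le U(x)+\langle\nu,b-Cx\rangle+\langle\lambda-\nu,C(x'-x)\rangle-\frac\mu2\|x'-x\|^2 .
$$

The last two terms total at most $\|C\|^2\|\nu-\lambda\|^2/(2\mu)$, and $\|C\|^2\le mn\le\mu L$. Maximize over $x'$. ∎

### 2.2. Concave utility functions

Suppose instead that

$$
|U(x)-U(y)|\le M_U\|x-y\|\qquad\text{for all }x,y\ge0. \tag{4}
$$

Call user $k$ *active* at $\lambda$ if $x_k(\lambda)>0$. Define $p(\lambda)\in\mathbb R^n$ by $p_k(\lambda)=\langle\lambda,C_k\rangle$ for active users and $p_k(\lambda)=0$ for the others. Thus $p(\lambda)$ lists the route prices that are actually paid. By definition,

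$$
\langle\lambda,Cw\rangle=\langle p(\lambda),w\rangle\quad\text{for every }w\in\mathbb R^n\text{ supported on the active users.} \tag{5}
$$

**Proposition 3.** *Under (4), $\|p(\lambda)\|\le M_U$ for every $\lambda\ge0$.*

**Proof.** Write $x=x(\lambda)$ and $p=p(\lambda)$. Since $p$ is supported on the active users, $x-sp\ge0$ for small $s>0$. By (5), the optimality of $x$, and (4),

$$
s\|p\|^2=s\langle\lambda,Cp\rangle\le U(x)-U(x-sp)\le sM_U\|p\|. \qquad ∎
$$

## 3. Fast gradient method

Let the utilities and $L$ be as in Proposition 2. Put $\alpha_t=(t+1)/2$ and $A_t=\sum_{j=0}^t\alpha_j=(t+1)(t+2)/4$.

**Algorithm 1** ([3, Algorithm 1]). Start from prices $\lambda^0\ge0$. For $t=0,1,\dots$, set $x^t=x(\lambda^t)$, $g^t=b-Cx^t$ and

$$
y^t=\Big[\lambda^t-\frac1Lg^t\Big]_+,\qquad
z^t=\Big[\lambda^0-\frac1L\sum_{j=0}^t\alpha_jg^j\Big]_+,\qquad
\lambda^{t+1}=\frac{\alpha_{t+1}z^t+A_ty^t}{A_{t+1}}.
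$$

The output after $N$ iterations is $\hat x^N=A_N^{-1}\sum_{t=0}^N\alpha_tx^t$.

The statement of [3, Theorem 1] prints the upper limit of the last sum as $N-1$. We follow the algorithm and the proof in [3], where the weights sum to one.

### 3.1. Convergence rate estimate for the fast gradient method

**Lemma 1.** *The output of Algorithm 1 satisfies*

$$
U^*-U(\hat x^N)+\frac{A_N}{2L}\,r(\hat x^N)^2\le\frac{L\|\lambda^0\|^2}{2A_N}.
$$

The proof is in the Appendix.

**Theorem 1.** *If $\|\lambda^0\|\le R$ and $N\ge R\sqrt{30L/\varepsilon}$, then*

$$
U^*-U(\hat x^N)\le\varepsilon,\qquad r(\hat x^N)\le\frac{\varepsilon}{3R}.
$$

**Proof.** Combine Lemma 1 with Proposition 1 for $T=A_N/L$. Both $U^*-U(\hat x^N)$ and $R\,r(\hat x^N)$ are at most $5LR^2/(2A_N)\le10LR^2/N^2\le\varepsilon/3$. ∎

This contains [3, Theorem 1], where $N=\lceil R\sqrt{148L/\varepsilon}\,\rceil$.

## 4. Stochastic projected subgradient method

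Now let the utilities be concave and satisfy (4). Let $\xi,\xi^0,\xi^1,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let $e_k$ be the coordinate vectors of $\mathbb R^n$. The response of one random user gives an unbiased estimate of $x(\lambda)$:

$$
x(\lambda,\xi)=n\,x_\xi(\lambda)\,e_\xi .
$$

**Algorithm 2** ([3, Algorithm 3], with the output specified in [3, Theorem 2]). Fix a step $\beta>0$ and put $\lambda^0=0$. For $t=0,\dots,N-1$, set

$$
g^t=b-Cx(\lambda^t,\xi^t),\qquad \lambda^{t+1}=[\lambda^t-\beta g^t]_+ .
$$

The output is $\tilde x^N=\frac1N\sum_{t=0}^{N-1}x(\lambda^t,\xi^t)$.

### 4.1. Convergence rate estimate for the stochastic method

Following [3], we assume that there are positive constants $M$ and $\sigma_x$ such that, for all $\lambda\ge0$,

$$
\|b-Cx(\lambda,\xi)\|\le M,\qquad
\mathbb E\exp\frac{\|x(\lambda,\xi)-x(\lambda)\|^2}{\sigma_x^2}\le e. \tag{6}
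$$

In [3] the subgradient noise is also given a light-tail parameter $\sigma$, which we do not need. The constant in (1) is

$$
A=\sqrt2\Big(1+\sqrt{3\ln\tfrac1\delta}\Big)\Big(M_U\sigma_x+2R\big(\sigma+\sigma_x\|C\|\big)\Big)+2.5RM.
$$

Put $\zeta^t=x(\lambda^t,\xi^t)-x(\lambda^t)$ and $p^t=p(\lambda^t)$. The key lemma is deterministic.

**Lemma 2.** *On every trajectory of Algorithm 2,*

$$
U^*-U(\tilde x^N)+\frac{\beta N}2\,r(\tilde x^N)^2
\le\frac{\beta M^2}2+\frac1N\sum_{t=0}^{N-1}\langle p^t,\zeta^t\rangle+\frac{M_U}N\Big\|\sum_{t=0}^{N-1}\zeta^t\Big\|. \tag{7}
$$

The proof is in the Appendix.

**Theorem 2.** *Assume (4) and (6). Let $\varepsilon>0$, $0<\delta<1/4$ and*

$$
K=2.5RM+4M_U\sigma_x\sqrt{\ln(1/\delta)}.
$$

*Run Algorithm 2 for $N\ge K^2/\varepsilon^2$ iterations with step $\beta=R/(M\sqrt N)$. Then, with probability at least $1-4\delta$,*

$$
U^*-U(\tilde x^N)\le\varepsilon,\qquad \big\|[C\tilde x^N-b]_+\big\|\le\frac\varepsilon R .
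$$

**Proof.** Given $\xi^0,\dots,\xi^{t-1}$, the vectors $\lambda^t$ and $p^t$ are fixed and $\zeta^t$ has mean zero. By Proposition 3, $|\langle p^t,\zeta^t\rangle|\le M_U\|\zeta^t\|$. So, by (6), the martingale inequality (Lemma 3 in the Appendix) applies with $s=M_U\sigma_x$ both to the scalars $\langle p^t,\zeta^t\rangle$ and to the vectors $M_U\zeta^t$. With probability at least $1-4\delta$, the right-hand side of (7) is therefore at most

$$
\Delta=\frac{RM/2+4M_U\sigma_x\sqrt{\ln(1/\delta)}}{\sqrt N}.
$$

Apply Proposition 1 with $T=\beta N$, noting that $\Delta+2R^2/T=K/\sqrt N\le\varepsilon$. ∎

Since $A\ge2.5RM+\sqrt6\,M_U\sigma_x\sqrt{\ln(1/\delta)}\ge K/2$, every $N\ge4A^2/\varepsilon^2$ suffices. This proves [3, Theorem 2], with the factor $\ln(MR/(\varepsilon\delta))$ removed from (1).

**Remark.** The utility $u_k=\ln$ does not satisfy (4). For this case [3] suggests restricting the rates to a box containing an optimal allocation $x^*$, say $0<a_k<x_k^*\le c_k$. Some care is needed, because a user who is never sampled has $\tilde x^N_k=0$, which lies outside the box. One can apply Theorem 2 to the excess rates $y=x-a\ge0$, with capacities $b-Ca$, utilities $\ln\min\{a_k+y_k,c_k\}$, and responses chosen in $[0,c_k-a_k]$. These utilities are concave and Lipschitz on $\mathbb R_+$, and $U^*$ and $\lambda^*$ are unchanged. The allocation $a+\tilde y^N$ then satisfies both estimates for the original logarithmic problem.

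## 5. Conclusion

In both methods, a telescoping sum bounds the utility loss plus a multiple of the squared norm of one final price vector, and that vector dominates the accumulated excess traffic. The intermediate prices never have to be estimated.

Besides (6), the stochastic proof uses only that the estimate of $x(\lambda)$ is nonnegative, unbiased and supported on the active users. It therefore also covers mini-batches and nonuniform sampling, with the corresponding $M$ and $\sigma_x$. It does not cover arbitrary additive noise in the measured traffic, for which (5) is unavailable. We have not revisited the results of [3] on the ellipsoid method and random gradient extrapolation.

## APPENDIX

### Auxiliary results

**Lemma 3** (cf. [11, 12]). *Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be $\sigma$-algebras. For $0\le t<N$, let $d_t$ be an $\mathcal F_{t+1}$-measurable vector in a Euclidean space, with*

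$$
\mathbb E[d_t\mid\mathcal F_t]=0,\qquad \mathbb E\big[e^{\|d_t\|^2/s^2}\mid\mathcal F_t\big]\le e.
$$

*Then, for $0<\delta<1$,*

$$
\mathbb P\Big\{\Big\|\sum_{t=0}^{N-1}d_t\Big\|>2s\sqrt{N\ln(1/\delta)}\Big\}\le2\delta .
$$

**Proof.** Rescale so that $s=1$. The function $F(v)=\cosh\|v\|$ is smooth. The eigenvalues of its Hessian, $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, are at most $F(v)$. Also $F(v+\tau h)\le e^{\tau\|h\|}F(v)$ for $\tau\ge0$. Taylor's formula gives

$$
F(v+h)-\langle\nabla F(v),h\rangle\le F(v)\Big(1+\int_0^1(1-\tau)\|h\|^2e^{\tau\|h\|}d\tau\Big)=F(v)\big(e^{\|h\|}-\|h\|\big).
$$

Take $v=\theta\sum_{j<t}d_j$ and $h=\theta d_t$, with $\theta>0$. The linear term has conditional mean zero. The last factor has conditional mean at most $e^{\theta^2}$ by Jensen's inequality: for $\theta\le1$ use $e^{\|h\|}-\|h\|\le e^{\|h\|^2}$, and for $\theta>1$ use $\|h\|\le(\theta^2+\|d_t\|^2)/2$. Hence $\mathbb EF(\theta\sum_{t<N}d_t)\le e^{N\theta^2}$. By Markov's inequality,

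$$
\mathbb P\Big\{\Big\|\sum_{t<N}d_t\Big\|>2N\theta\Big\}\le\frac{e^{N\theta^2}}{\cosh(2N\theta^2)}\le2e^{-N\theta^2}.
$$

Choose $\theta$ so that $N\theta^2=\ln(1/\delta)$. ∎

### Proof of Lemma 1

Put $A_{-1}=0$, $y^{-1}=z^{-1}=\lambda^0$ and $w^t=\lambda^0-\frac1L\sum_{j=0}^t\alpha_jg^j$. Fix $t\ge0$ and write $d=z^t-z^{t-1}$. Since $z^t=[w^t]_+$ and $w^{t-1}\le z^{t-1}$,

$$
\|z^t\|^2=\langle z^t,w^t\rangle\le\langle z^t,z^{t-1}\rangle-\frac{\alpha_t}L\langle z^t,g^t\rangle .
$$

Equivalently,

$$
\alpha_t\langle z^t,g^t\rangle+\frac L2\|d\|^2\le\frac L2\big(\|z^{t-1}\|^2-\|z^t\|^2\big). \tag{A.1}
$$

For $\lambda=\lambda^t$, the point $y^t$ minimizes the right-hand side of (3) over $\nu\ge0$. Compare it with

$$
\nu=\frac{\alpha_tz^t+A_{t-1}y^{t-1}}{A_t}=\lambda^t+\frac{\alpha_t}{A_t}d .
$$

Using $\alpha_t^2\le A_t$, and then the definition of $\varphi$ and (A.1), we get

$$
\begin{aligned}
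A_t\varphi(y^t)&\le A_{t-1}\big(U(x^t)+\langle y^{t-1},g^t\rangle\big)+\alpha_t\big(U(x^t)+\langle z^t,g^t\rangle\big)+\frac L2\|d\|^2\\
&\le A_{t-1}\varphi(y^{t-1})+\alpha_tU(x^t)+\frac L2\big(\|z^{t-1}\|^2-\|z^t\|^2\big).
\end{aligned}
$$

Sum over $t=0,\dots,N$. By (2) and concavity,

$$
A_NU^*+\frac L2\|z^N\|^2\le A_NU(\hat x^N)+\frac L2\|\lambda^0\|^2 .
$$

Finally, $z^N\ge w^N\ge\frac{A_N}L(C\hat x^N-b)$, so $\|z^N\|\ge\frac{A_N}L\,r(\hat x^N)$. Substitute this and divide by $A_N$. ∎

### Proof of Lemma 2

Write $x^t=x(\lambda^t)$. We have $b-Cx^t=g^t+C\zeta^t$, and $\zeta^t$ is supported on the users active at $\lambda^t$. So (2) and (5) give

$$
U^*\le U(x^t)+\langle\lambda^t,g^t\rangle+\langle p^t,\zeta^t\rangle .
$$

The price update gives $\|\lambda^{t+1}\|^2\le\|\lambda^t\|^2-2\beta\langle\lambda^t,g^t\rangle+\beta^2M^2$. Eliminate $\langle\lambda^t,g^t\rangle$ and average over $t=0,\dots,N-1$. Since $\lambda^0=0$,

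$$
U^*+\frac{\|\lambda^N\|^2}{2\beta N}\le\frac1N\sum_tU(x^t)+\frac{\beta M^2}2+\frac1N\sum_t\langle p^t,\zeta^t\rangle. \tag{A.2}
$$

By concavity and (4),

$$
\frac1N\sum_tU(x^t)\le U\Big(\frac1N\sum_tx^t\Big)\le U(\tilde x^N)+\frac{M_U}N\Big\|\sum_t\zeta^t\Big\|.
$$

Summing $\lambda^{t+1}\ge\lambda^t-\beta g^t$ gives $\lambda^N\ge\beta N(C\tilde x^N-b)$, so $\|\lambda^N\|\ge\beta N\,r(\tilde x^N)$. Substituting these two bounds into (A.2) yields (7). ∎
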